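# Cramming Shuffled Data for Optimal Single-pass Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an average of $n$ smooth convex functions can be minimized when the functions are read once, in random order. Existing guarantees for this setting stop at the error of sampling with replacement, which is of order $n^{-1/2}$ for convex functions and $n^{-1}$ for strongly convex functions. We show that the optimal errors are of order $n^{-2/3}$ and $n^{-2}\log n$. Our algorithm adapts the cram method of Jia, Imai and Li. It writes the gradient of the discarded functions at the current iterate as a telescoping sum, and evaluates each increment on functions that have not yet been read. It uses two gradients per function and stores a constant number of vectors. We prove matching lower bounds, up to absolute constants, for first-order algorithms in high dimension and for all algorithms with subquadratic memory.

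**Key Words:** finite-sum minimization, random-order streams, sampling without replacement, variance reduction

## 1 Introduction

Large statistical models are usually fitted by shuffling the data and visiting the observations in turn. Since Bottou (2009) and Recht and Ré (2012), a central theoretical question has been how much this practice gains over sampling with replacement. The gain is now well understood when stochastic gradient descent makes many passes over the data.

Large data sets, however, are often read only once. One shuffled pass reveals every observation, whereas $n$ draws with replacement miss a constant fraction of them. Nevertheless, the known single-pass guarantees are no better than those for sampling with replacement. The obstacle is that each observation is examined at a provisional iterate and is gone before the final iterate is known. To our knowledge, the accuracy attainable in one pass has remained undetermined.

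In this paper, we determine it. Let $L$ be the smoothness constant, $\mu$ the strong convexity constant, $\sigma$ the root mean square gradient at the minimizer, and $D$ the initial distance to the minimizer. The expected optimization errors compare as follows, over the parameter ranges given in Corollary 1.

| | Sampling with replacement | One shuffled pass (upper and lower bounds) |
|---|---|---|
| Convex | $\sigma D/\sqrt n$ | $(L\sigma^2D^4)^{1/3}\,n^{-2/3}$ |
| Strongly convex | $\sigma^2/(\mu n)$ | $L\sigma^2\log(n\mu/L)/(\mu^2n^2)$ |

Our starting point is the cram method of Jia, Imai and Li (2024), which estimates the value of the last policy produced by a bandit algorithm. They write this value as a telescoping sum of policy differences and evaluate each difference on the data that arrive after it. The resulting error is a martingale, and almost no data are withheld from learning.

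We use the same device to evaluate the past. The total gradient of the discarded functions can no longer be computed once the iterate moves. Its change, however, can be estimated from the unread functions, and the error of this estimate is proportional to the size of the move. Since every move is small, the accumulated error is far below the sampling error.

Section 2 states the problem and Section 3 gives the algorithm. Section 4 presents the upper and lower bounds, together with a consequence for independent observations. All proofs are in the appendix.

### Related literature

Shuffled gradient descent improves on sampling with replacement after many passes (Gürbüzbalaban et al., 2021; Ahn et al., 2020; Mishchenko et al., 2020). With $E$ passes, its strongly convex rate is $1/(nE^2)$ up to logarithms (Cha et al., 2023). Reordering the data between passes gives $1/(n^2E^2)$ for large $E$ (Lu et al., 2022). For few passes, Shamir (2016), Nagaraj et al. (2019) and Sherman et al. (2021) recover the with-replacement rates. Safran and Shamir (2020, 2021) show that gradient descent with a constant step size cannot do substantially better in this regime. Our results show that the limitation lies in that algorithm.

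Variance reduction methods converge faster by computing full gradients, each of which costs a pass (Johnson and Zhang, 2013; Jin et al., 2025). Our training step is the SVRG step of Johnson and Zhang. Recursive gradient estimators appear in Nguyen et al. (2017) and Cutkosky and Orabona (2019). The closest is ROOT-SGD (Li et al., 2022), whose recursion is the analogue of ours with batches of size one. We add a batch schedule tied to the amount of data remaining, and an analysis for a finite population.

For independent data, Polyak and Juditsky (1992), Frostig et al. (2015) and Li et al. (2022) match the leading statistical error of the empirical risk minimizer in one pass. The last of these has a remainder of order $n^{-3/2}$ in the risk when Hessians are Lipschitz. Our criterion is closeness to the empirical minimizer itself, for arbitrary data and without second derivatives. Methods that accumulate a Hessian (Luo and Song, 2020) use quadratic memory and are outside the scope of our lower bound.

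The closest precedent for beating the sampling error in one pass concerns the median. McGregor and Valiant (2012) find an element within $n^{1/3+o(1)}$ ranks of the median of a random-order stream, nearly matching a lower bound of Guha and McGregor (2009).

Finally, the cram argument controls performance on unread functions, while our objective consists mostly of functions already read. The two can differ greatly (Koren et al., 2022). We connect them by an exchange argument of the kind used by Bousquet and Elisseeff (2002), Nagaraj et al. (2019) and Sherman et al. (2021). Our lower bound hides a matrix from a later linear term, as in Arjevani and Shamir (2015). It handles gradient queries by rotation invariance, as in Braverman et al. (2020).

## 2 Problem formulation

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be fixed functions and let $F=n^{-1}\sum_i f_i$. We assume that $F$ has a minimizer $x^*$ and that $n$ is known.

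**Assumption 1 (Random order).** The functions arrive in the order $f_{\pi(1)},\dots,f_{\pi(n)}$, where $\pi$ is a uniformly random permutation.

**Assumption 2 (Smoothness and convexity).** Each $f_i$ is $\mu$-strongly convex, with $\mu\ge0$, and has an $L$-Lipschitz gradient.

**Assumption 3 (Noise and initial distance).** We have $n^{-1}\sum_i\|\nabla f_i(x^*)\|^2\le\sigma^2$, and the initial point satisfies $\|x_0-x^*\|\le D$.

We write $g_t=\nabla f_{\pi(t)}$ and, when $\mu>0$, $\kappa=L/\mu$. The error of an output $\hat x$ is $\mathbb E[F(\hat x)-F(x^*)]$. The expectation is over the order and the algorithm's own randomness. The letters $C$ and $c$ denote positive absolute constants whose values may change.

An algorithm that could store every function would solve the problem exactly. We therefore consider two standard restrictions.

**Definition 1 (Single-pass algorithms).** A possibly randomized algorithm is *single-pass* if it has access to $f_{\pi(t)}$ only at time $t$.

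- It is *first-order* if its access consists of value and gradient queries, at most $d/2$ in total. Its memory is unrestricted.
- It has *subquadratic memory* if it carries at most $d^2/4$ bits from one time to the next. It may inspect the current function completely.

## 3 The crammed gradient method

Suppose first that $\mu>0$. Let $\Pi$ be the projection onto a closed convex set $\mathcal K$ containing $x_0$ and $x^*$. The choice $\mathcal K=\mathbb R^d$ is allowed. Fix an integer $t_0\ge0$ and set
$$\eta=\frac1{10^3L},\qquad m=\lceil10^6\kappa\rceil,\qquad w=t_0+m .$$
These constants have not been optimized.

The first $w$ functions provide a warm start $x_1$. The stream is then divided into alternating test and training batches $B_1,U_1,B_2,U_2,\dots$. The training batch $U_k$ has size $m$ and produces $x_{k+1}$. The test batch $B_k$ has size $b_k$ and ends at position $t_k$. Put $a_k=t_k-w$.

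We wish to track $G_k=\sum_{w<t\le t_k}g_t(x_k)$, which satisfies
$$G_k=G_{k-1}+\sum_{t\in U_{k-1}\cup B_k}g_t(x_{k-1})+\sum_{w<t\le t_k}\{g_t(x_k)-g_t(x_{k-1})\}.$$
Only the last sum involves discarded functions. We estimate it on $B_k$, which was still unread when $x_k$ was chosen.

**Definition 2 (The crammed gradient estimator).** Let $\widehat G_1=\sum_{t\in B_1}g_t(x_1)$. For $k\ge2$, let
$$\widehat G_k=\widehat G_{k-1}+\sum_{t\in U_{k-1}\cup B_k}g_t(x_{k-1})+a_k\widehat\Delta_k,\qquad \widehat\Delta_k=\frac1{b_k}\sum_{t\in B_k}\{g_t(x_k)-g_t(x_{k-1})\}.$$

> **Algorithm 1: The crammed gradient method**
>
> 1. Set $y_0=x_0$ and $y_t=\Pi(y_{t-1}-\eta g_t(y_{t-1}))$ for $t=1,\dots,w$. Choose $x_1$ uniformly from $y_{t_0},\dots,y_{w-1}$.
> 2. For $k=1,2,\dots$, let $r_k$ be the number of unread functions.
>    - If $r_k<6m$, return $\hat x=x_k$.
>    - *Test.* Read the next $b_k=\min\{2^{k-1}m,\lfloor r_k/2\rfloor\}$ functions as $B_k$ and compute $\widehat G_k$.
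>    - *Train.* Set $y_{t_k}=x_k$. Read the next $m$ functions as $U_k$, and for $t\in U_k$ set
>      $$y_t=\Pi\big(y_{t-1}-\eta\{g_t(y_{t-1})-g_t(x_k)+\widehat G_k/a_k\}\big).$$
>    - Choose $x_{k+1}$ uniformly from the iterates $y_{t-1}$, $t\in U_k$.

The random indices can be drawn in advance. The algorithm thus stores a constant number of vectors and evaluates at most two gradients of each function. It is first-order in the sense of Definition 1 when $d\ge4n$.

The test batches first double and then shrink geometrically. In the shrinking phase, each increment is evaluated on half of the remaining data. Jia, Imai and Li use all of it, but half suffices here and lets us discard old iterates.

The schedule has the following heuristic explanation when $\kappa$ is constant. In round $k$ the iterate moves by about $\sqrt{b_k}/a_k$, so $a_k\widehat\Delta_k$ has an error of constant size. There are $O(\log n)$ rounds. The error in the total gradient is therefore about $\sqrt{\log n}$, compared with $\sqrt n$ under sampling with replacement.

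## 4 Optimization error after cramming

### 4.1 Upper bounds

Both upper bounds hold in every dimension.

**Theorem 1 (Strongly convex functions).** *Suppose that Assumptions 1–3 hold with $\mu>0$, and that $n\ge32m$ and $t_0\le n/2$. Then Algorithm 1 satisfies*
$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{C\kappa}{\mu n^2}\left\{\sigma^2\Big(\log\frac n\kappa+\frac{t_0}\kappa\Big)+L\mu D^2e^{-t_0/(2000\kappa)}\right\}.$$

Appendix S1 contains the proof. For convex functions, we add a quadratic penalty and project onto a ball. The projection limits the moves in the middle of the stream, which removes the logarithm.

**Theorem 2 (Convex functions).** *Suppose that Assumptions 1–3 hold with $\mu=0$. Set*
$$\mu_0=\max\left\{\frac{2\cdot10^8L}{n},\ \Big(\frac{L\sigma^2}{D^2n^2}\Big)^{1/3}\right\}.$$
*If $\mu_0>L$, return $x_0$. Otherwise apply Algorithm 1 to the functions $f_i+\frac{\mu_0}2\|\cdot-x_0\|^2$, with constants $(2L,\mu_0)$, with $t_0=0$, and with $\mathcal K$ the ball of radius $D$ around $x_0$. Then*
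$$\mathbb E[F(\hat x)-F(x^*)]\le C\left\{\frac{LD^2}n+\frac{(L\sigma^2D^4)^{1/3}}{n^{2/3}}\right\}.$$

Appendix S2 contains the proof.

### 4.2 Lower bounds

A function near the end of the stream shifts the minimizer by an amount that depends on the curvature of the earlier functions. The algorithm must infer this curvature from the few functions that remain. The next theorem shows that the resulting error cannot be avoided, even for quadratics.

**Theorem 3 (Lower bound).** *Let $h$ be an integer with $4\le\kappa\le h\le n/16$. Suppose that $D\ge\sigma\sqrt h/(\mu n)$ and $d\ge C\log n$. For every single-pass algorithm that is first-order or has subquadratic memory, there are quadratic functions satisfying Assumptions 2 and 3 for which, under Assumption 1,*
$$\mathbb E[F(\hat x)-F(x^*)]\ge\frac{c\,\kappa\sigma^2}{\mu n^2}\log\Big(1+\frac h\kappa\Big).$$

Appendix S3 contains the proof. Combining the three theorems gives the optimal rates.

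**Corollary 1 (Minimax rates).** *Let $d\ge Cn$, and let $\mathcal R$ be the minimax error of first-order single-pass algorithms under Assumptions 1–3. The following hold up to absolute constants.*

*(a) If $\mu>0$, $\kappa\ge4$, $n\ge C\kappa$ and $\kappa/n\le L\mu D^2/\sigma^2\le(n/\kappa)^{10}$, then*
$$\mathcal R\asymp\frac{L\sigma^2}{\mu^2n^2}\log\frac n\kappa .$$

*(b) If $\mu=0$ and $64LD/\sqrt n\le\sigma\le nLD/8$, then*
$$\mathcal R\asymp\frac{(L\sigma^2D^4)^{1/3}}{n^{2/3}} .$$

Appendix S4 contains the proof. For fixed problem parameters with $\sigma,D>0$, the conditions involving $n$ hold for all large $n$. The same lower bounds apply to algorithms with subquadratic memory.

### 4.3 Independent observations

An independent sample is automatically in random order. Algorithm 1 therefore computes the empirical risk minimizer in one pass, with an error much smaller than the usual statistical error of that estimator.

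**Corollary 2 (Coupling with the empirical risk minimizer).** *Let $f_1,\dots,f_n$ be independent and identically distributed, and satisfy Assumption 2 with $\mu>0$. Suppose that $\mathbb E\nabla f_1(\theta)=0$, $\mathbb E\|\nabla f_1(\theta)\|^2\le\sigma_0^2$ and $\|x_0-\theta\|\le D_0$. If $n\ge32m$, then Algorithm 1 with $t_0=0$ and $\mathcal K=\mathbb R^d$ satisfies*
$$\mathbb E\|\hat x-x^*\|^2\le\frac{C\kappa}{\mu^2n^2}\Big(\sigma_0^2\log\frac n\kappa+L\mu D_0^2\Big),$$
*where $x^*$ is the empirical risk minimizer.*

Appendix S4 contains the proof. In particular, the laws of $\sqrt n(\hat x-\theta)$ and $\sqrt n(x^*-\theta)$ are within $O(\sqrt{(\log n)/n})$ in quadratic Wasserstein distance, whether or not they have a normal limit.

## 5 Concluding remarks

We have shown that sampling without replacement gives a polynomial gain within a single pass, and we have identified the size of that gain. The cram decomposition makes this possible because it lets unread data stand in for discarded data.

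Several questions remain. Theorem 1 requires each function to be strongly convex, as in regularized risk minimization, and we have not proved it when only the average is. Our lower bound does not address the term $LD^2/n$, which dominates Theorem 2 when $\sigma\ll LD/\sqrt n$. The algorithm also uses knowledge of $n$. Finally, our constants are large, and we make no claim about practical performance.

# Supplementary Appendix

## S1 Proof of Theorem 1

Let $K$ be the number of completed rounds, which is deterministic, so that $\hat x=x_{K+1}$. Set $a_{K+1}=a_K$ and $b_{K+1}=b_K$. Write $\xi_t=g_t(x^*)$ and $\mathcal E=L\mu D^2e^{-t_0/(2000\kappa)}$. For a set $A$ of positions, $\operatorname{av}_A$ denotes the average over $t\in A$.

Since $\sum_t\xi_t=0$, every fixed set $A$ of $a$ positions satisfies
$$\mathbb E\Big\|\sum_{t\in A}\xi_t\Big\|^2\le\frac{a(n-a)}{n-1}\sigma^2\le\sigma^2\min(a,n-a).\tag{S1}$$

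We use four lemmas, which are proved in Appendix S5.

**Lemma 1 (Batch sizes).** *We have $a_1=b_1=m$, $a_K\ge n/4$, $b_K\le9m$, $r_{K+1}\ge2m$ and $1\le K\le2\log_2(n/m)+2$. For $k\le K$,*
$$b_k\ge m,\qquad \tfrac14b_k\le b_{k+1}\le2b_k,\qquad a_{k+1}\le4a_k,\qquad\min(a_k,n-a_k)\le3b_k+t_0 .$$
*Moreover, $\sum_{k\le K+1}b_k^{-1}\le5/m$ and $\sum_{k\le K+1}b_k^{-1/2}\le8/\sqrt m$.*

### S1.1 Two comparisons

We compare the run of the algorithm with a second run, marked by primes, in two ways.

- **Comparison $*$.** All primed iterates equal $x^*$, and $\widehat G_k'=0$. Set $n'=n$. Let $\mathcal G_t$ be generated by $\pi(1),\dots,\pi(t)$ and the algorithm's random indices.
- **Comparison $i$**, for a position $i$ that the algorithm reads. The primed run uses the same random indices, but positions $i$ and $n$ of the order are exchanged. Set $n'=n-1$ and add $\pi(n)$ to every $\mathcal G_t$.

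In each case both runs are adapted, and neither reads position $n'$. Given $\mathcal G_s$, the functions at positions $s+1,\dots,n'$ are in uniformly random order. For $\mathcal G_s$-measurable points $y$ and $y'$, the quantity
$$J(y,y')=\mathbb E\langle g_t(y)-g_t(y'),\,y-y'\rangle$$
is therefore the same for all $s<t\le n'$. Strong convexity and cocoercivity of gradients (Nesterov, 2004, Section 2.1) give
$$\mu\,\mathbb E\|y-y'\|^2\le J(y,y'),\qquad\mathbb E\|g_t(y)-g_t(y')\|^2\le L\,J(y,y').\tag{S2}$$

Define
$$J_k=J(x_k,x_k'),\qquad u_k=\mu a_k^2J_k,\qquad\Sigma=\sum_{k=1}^{K+1}\frac{u_k}{b_k}.$$
For $t$ in the warm start or in a training batch, let $q_t=J(y_{t-1},y_{t-1}')$. The random choice of iterates makes $J_1$ the average of $q_t$ over $t_0<t\le w$, and $J_{k+1}$ its average over $U_k$. By Lemma 1,
$$J_{K+1}\le\frac{9m\Sigma}{\mu a_K^2}\le\frac{144\,m\Sigma}{\mu n^2}.\tag{S3}$$

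Let $d_t^k=g_t(x_k)-g_t(x_k')$. Let $\widehat G_k[d]$ be the estimator of Definition 2 with each $g_t(x_j)$ replaced by $d_t^j$. With $R_k=\{t_k+1,\dots,n'\}$, put
$$M_k=\widehat G_k[d]-a_k\operatorname{av}_{R_k}d^k,\qquad Z_k=\widehat G_k-\widehat G_k'-\widehat G_k[d].$$

The next lemma is the martingale property of cramming. It holds exactly without replacement because we center at the average over the unread functions.

**Lemma 2 (Evaluation error).** *In either comparison, $(M_k)$ is a martingale with respect to $(\mathcal G_{t_k})$, and $\mathbb E\|M_k\|^2\le524\,\kappa\Sigma$.*

**Lemma 3 (Propagation of error).** *In comparison $i$ with $i\in U_k$, let $\chi_k=\mathbb E\|y_i-y_i'\|^2$. In all other cases let $\chi_k=0$. Then*
$$\Sigma\le\frac{4u_1}m+4\sum_{k=1}^K\frac{\psi_k}{b_{k+1}},\qquad\text{where}\quad\psi_k=80\,\mathbb E\|Z_k\|^2+\frac{\mu a_{k+1}^2\chi_k}{\eta m}.$$
*In comparison $*$, if $\mathcal K$ has diameter at most $R$, the same bound also holds with $\psi_k=8\mu nR\,\mathbb E\|Z_k\|$.*

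**Lemma 4 (Warm start).** *Let $\lambda_t=(1-\eta\mu/2)^{\max(t_0-t,0)}$. Then $\sum_{t=1}^w\lambda_t\le2m$. In comparison $*$,*
$$\frac{u_1}m\le\mu\sum_{t=1}^w\lambda_tq_t\le C(\sigma^2+\mathcal E).$$
*In comparison $i$, we have $u_1=0$ if $i>w$, and $u_1\le2\mu m\lambda_i\,\mathbb E\|y_i-y_i'\|^2/\eta$ if $i\le w$.*

From now on, a superscript $*$ or $(i)$ identifies the comparison.

### S1.2 Error on an unread function

In comparison $*$, we have $Z_k=\sum_{w<t\le t_k}\xi_t$. Equation (S1) and Lemma 1 give
$$\mathbb E\|Z_k\|^2\le\sigma^2(3b_k+t_0).\tag{S4}$$
Lemmas 1, 3 and 4 then yield
$$\Sigma^*\le C\{\mathcal E+\sigma^2(K+t_0/m)\}.\tag{S5}$$

### S1.3 Effect of exchanging two functions

Let $\hat x^{(i)}$ be the output after positions $i$ and $n$ are exchanged. It equals $\hat x$ if position $i$ is never read. We show that
$$\frac1n\sum_{i=1}^n\mathbb E\|\hat x-\hat x^{(i)}\|^2\le\frac{C(\sigma^2+\mathcal E+\Sigma^*)}{\mu^2n^2}.\tag{S6}$$

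In comparison $i$, the runs agree before position $i$, and only the terms at that position contribute to $Z_k$. Each $Z_k$ is therefore either zero or equal to $Z^{(i)}=\phi_i(g_i)-\phi_i(g_n)$, where
$$\phi_i(g)=\begin{cases}0,&i\le w,\\ g(x_1),&i\in B_1,\\ g(x_k),&i\in U_k,\\ g(x_{k-1})+(a_k/b_k)\{g(x_k)-g(x_{k-1})\},&i\in B_k,\ k\ge2.\end{cases}$$
By (S2), (S3) and Lemmas 1 and 3,
$$\mu^2n^2\,\mathbb E\|\hat x-\hat x^{(i)}\|^2\le C\Big\{u_1^{(i)}+\mathbb E\|Z^{(i)}\|^2+\sum_k\frac{\mu a_{k+1}^2\chi_k^{(i)}}{\eta m}\Big\}.\tag{S7}$$
We bound the three terms in turn. Each bound uses the fact that $g_i$ and $g_n$ have the same distribution given the first $i-1$ functions and the random indices.

**The first term.** For $i\le w$, nonexpansiveness of $\Pi$ and (S2) give
$$\mathbb E\|y_i-y_i'\|^2\le4\eta^2\,\mathbb E\|g_i(y_{i-1})\|^2\le8\eta^2(\sigma^2+Lq_i^*).$$
Since $\mu m\eta\le C$, Lemma 4 implies $\sum_iu_1^{(i)}\le Cm(\sigma^2+\mathcal E)$.

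**The second term.** We have $\mathbb E\|Z^{(i)}\|^2\le4\,\mathbb E\|\phi_i(g_i)\|^2$. Also,
$$LJ_k^*\le\frac{a_k^2}{b_k^2}LJ_k^*=\frac\kappa{b_k}\cdot\frac{u_k^*}{b_k}\le\Sigma^*.$$
Write each $g_i(x_j)$ as $\xi_i+\{g_i(x_j)-g_i(x^*)\}$. Apply (S2), together with the bound $a_k/b_k\le16a_{k-1}/b_{k-1}$ from Lemma 1. This gives $\mathbb E\|Z^{(i)}\|^2\le C(\sigma^2+\Sigma^*)$ for every $i$.

**The third term.** For $i\in U_k$,
$$\chi_k^{(i)}\le4\eta^2\,\mathbb E\|g_i(y_{i-1})-g_i(x_k)\|^2\le8\eta^2L(q_i^*+J_k^*).$$
The sum of the third term over $i\in U_k$ is thus at most
$$8\eta L\,\mu a_{k+1}^2(J_{k+1}^*+J_k^*)\le u_{k+1}^*+u_k^*.$$
Since $b_k\le n$, the sum over all $i$ is at most $2n\Sigma^*$.

Averaging (S7) over $i$ proves (S6).

### S1.4 Error on all functions

Let $\ell_t(x)=f_{\pi(t)}(x)-f_{\pi(t)}(x^*)-\langle\xi_t,x-x^*\rangle$, so that $F(x)-F(x^*)=n^{-1}\sum_t\ell_t(x)$. Each $\ell_t$ is nonnegative and has an $L$-Lipschitz gradient, so $\|\nabla\ell_t\|^2\le2L\ell_t$. It follows that
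$$\ell_t(x)\le\ell_t(x')+\|\nabla\ell_t(x')\|\,\|x-x'\|+\tfrac L2\|x-x'\|^2\le2\ell_t(x')+L\|x-x'\|^2 .$$
By symmetry and convexity, $\mathbb E\,\ell_i(\hat x^{(i)})=\mathbb E\,\ell_n(\hat x)\le J_{K+1}^*$. Equations (S3) and (S6) now give
$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{C\kappa}{\mu n^2}(\sigma^2+\mathcal E+\Sigma^*).\tag{S8}$$
Substituting (S5) and $K\le C\log(n/\kappa)$ completes the proof. $\square$

## S2 Proof of Theorem 2

If $\mu_0>L$, the error of $x_0$ is at most $LD^2/2\le\mu_0D^2$, as required. We therefore assume $\mu_0\le L$.

First consider the setting of Theorem 1 with $t_0=0$ and with $\mathcal K$ of diameter $2D$. The second form of Lemma 3, together with (S4) and Lemmas 1 and 4, gives
$$\Sigma^*\le C\{\sigma^2+L\mu D^2+\mu nD\sigma/\sqrt m\}.$$
By (S8), the bound $\kappa\le n$ and the arithmetic-geometric mean inequality,
$$\mathbb E[F(\hat x)-F(x^*)]\le C\Big\{\frac{\kappa\sigma^2}{\mu n^2}+\mu D^2\frac{\kappa^2}{n^2}+\frac{D\sigma\sqrt\kappa}n\Big\}\le C\Big\{\frac{\kappa\sigma^2}{\mu n^2}+\mu D^2\Big\}.\tag{S9}$$

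Now let $F_0=F+\frac{\mu_0}2\|\cdot-x_0\|^2$, with minimizer $x^\circ$. The inequalities $F_0(x^\circ)\le F_0(x^*)$ and $F(x^*)\le F(x^\circ)$ imply
$$\|x^\circ-x_0\|\le D,\qquad F(x^\circ)-F(x^*)\le\mu_0D^2/2 .$$
The penalized gradients at $x^\circ$ are $\nabla f_i(x^\circ)-\nabla F(x^\circ)$. Using $\|\nabla\ell_t\|^2\le2L\ell_t$ for the unpenalized functions, their mean square is at most
$$\frac1n\sum_i\|\nabla f_i(x^\circ)\|^2\le2\sigma^2+4L\{F(x^\circ)-F(x^*)\}\le2\sigma^2+2L\mu_0D^2 .$$

The penalized problem has $\kappa=2L/\mu_0\le10^{-8}n$, so $n\ge32m$. Applying (S9) to it gives
$$\mathbb E[F(\hat x)-F(x^*)]\le\mathbb E[F_0(\hat x)-F_0(x^\circ)]+\frac{\mu_0D^2}2\le C\Big\{\frac{L\sigma^2}{\mu_0^2n^2}+\frac{L^2D^2}{\mu_0n^2}+\mu_0D^2\Big\}.$$
By the choice of $\mu_0$, each term in braces is at most $\mu_0D^2$. $\square$

## S3 Proof of Theorem 3

Take $x_0=0$. We construct an exchangeable random sequence of quadratics, so a further shuffle does not change its law. We bound the average error over a permutation-invariant event on which the assumptions hold. By conditioning on its random seed, we may take the algorithm to be deterministic. On invalid inputs, extend it arbitrarily subject to its resource limit.

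### S3.1 The instance

Let $f_t(x)=\frac12x^\top A_tx+z_t^\top x$. Choose $r=\lceil n/\kappa\rceil\le2n/\kappa$ positions uniformly at random and call them *curved*. At the other positions, set $A_t=\mu I$.

Call $(X+X^\top)/2$ a *standard symmetric Gaussian* when $X$ has independent $N(0,1)$ entries. It is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. Let $V,W_1,\dots,W_n$ be independent matrices of this kind. At curved positions, set
$$H_t=V+W_t,\qquad A_t=\frac L2I+\frac L4\operatorname{clip}\Big(\frac{H_t}{6\sqrt d}\Big),$$
where $\operatorname{clip}$ truncates the eigenvalues to $[-1,1]$. Then $\mu I\preceq A_t\preceq LI$, and $\bar A=n^{-1}\sum_tA_t$ satisfies $\mu I\preceq\bar A\preceq3\mu I$.

We have $\mathbb P(\|X\|_{\rm op}>3\sqrt d)\le e^{-d/2}$ (Davidson and Szarek, 2001, Theorem II.13). Clipping therefore occurs with probability at most $(n+1)e^{-d/2}$.

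Put $s=\sigma/3$. Independently of the matrices, draw independent vectors $\gamma_t\sim N(0,I/d)$ and $\zeta\sim N(0,s^2hI/d)$. With $\bar\gamma=n^{-1}\sum_t\gamma_t$, set
$$z_t=s(\gamma_t-\bar\gamma)+\zeta/n .$$
Then $\sum_tz_t=\zeta$ and $x^*=-\bar A^{-1}\zeta/n$.

Let $\Omega$ be the event that $\|\zeta\|\le2s\sqrt h$ and $n^{-1}\sum_t\|\gamma_t\|^2\le4$. Gaussian concentration gives $\mathbb P(\Omega^c)\le2e^{-d/2}$. On $\Omega$,
$$\|x^*\|\le D_1:=\frac{2s\sqrt h}{\mu n}\le D .$$
Moreover, $\nabla f_t(x^*)=(A_t-\bar A)x^*+s(\gamma_t-\bar\gamma)$ and $n^{-1}\sum_tA_t^2\preceq3L\mu I$. On $\Omega$, the root mean square of these gradients is thus at most $\sqrt{3L\mu}\,D_1+2s\le\sigma$. Hence Assumptions 2 and 3 hold on $\Omega$.

Let $\tilde x$ be the projection of the output onto the ball of radius $D_1$. On $\Omega$, the error of the algorithm is at least $\frac\mu2\|\tilde x-x^*\|^2$.

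### S3.2 Decomposition over arrival times

Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$, the curved positions and all the matrices. Put
$$\omega_t=\mathbb E[\zeta\mid\mathcal F_t]-\mathbb E[\zeta\mid\mathcal F_{t-1}].$$
Then $\zeta=\sum_t\omega_t$. Each $\omega_t$ is independent of $\mathcal F_{t-1}$ and has law $N(0,v_tI/d)$ for some $v_t$.

For $t<n$, the observations $z_1,\dots,z_t$ add $dt/\{s^2n(n-t)\}$ to the prior precision $d/(s^2h)$ of each coordinate of $\zeta$. With $\vartheta=1/h-1/n$, it follows that
$$\mathbb E\big\|\zeta-\mathbb E[\zeta\mid\mathcal F_t]\big\|^2=\frac{s^2(n-t)}{1+\vartheta(n-t)} .$$
Write $i=n-t+1$. Taking differences, we obtain
$$v_t=\frac{s^2}{(1+\vartheta i)\{1+\vartheta(i-1)\}}\ge\frac{s^2}4\qquad\text{for }i\le h .$$

Consider the spaces of square-integrable vectors $Q\omega_t$, where $Q$ is an $\mathcal F_{t-1}$-measurable matrix. They are orthogonal for different $t$. Projecting $\tilde x-x^*$ onto them and applying Bessel's inequality gives
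$$\mathbb E\|\tilde x-x^*\|^2\ge\sum_{t>n-h}\frac{v_t}d\,\mathbb E\Big\|Q_t+\frac{\bar A^{-1}}n\Big\|_F^2,\qquad Q_t=\frac d{v_t}\mathbb E[\tilde x\,\omega_t^\top\mid\mathcal F_{t-1}].\tag{S10}$$

The output is a function of the algorithm's state before time $t$ and of $f_t,\dots,f_n$. Hence $Q_t$ is a function of that state, of $z_1,\dots,z_{t-1}$ and of $A_t,\dots,A_n$. For a first-order algorithm, the state is its transcript of queries and answers.

### S3.3 The earlier curvature cannot be recovered

Fix $t>n-h$. Project $-nQ_t$, in Frobenius norm, onto the symmetric matrices with spectrum in $[1/(3\mu),1/\mu]$. Call the inverse of the result $\hat A$. Since $\hat A-\bar A=\hat A(\bar A^{-1}-\hat A^{-1})\bar A$,
$$\|\hat A-\bar A\|_F\le9\mu^2n\,\|Q_t+\bar A^{-1}/n\|_F.\tag{S11}$$

Let $k$ be the number of curved positions among $t,\dots,n$. Its mean is at most $2i/\kappa$. By Markov's inequality, with probability at least $3/4$,
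$$k\le8i/\kappa\le r/2 .$$
Condition on a set of curved positions with this property, on all the $z_j$, and on the matrices $H_j$ with $j\ge t$.

Let $T$ be the sum of the $H_j$ over curved positions $j<t$. Conditionally, $T$ is a known matrix plus $\tau$ times a standard symmetric Gaussian, where
$$\tau^2=\frac{(r-k)^2}{k+1}+(r-k)\ge\frac{r^2}{4(k+1)} .$$
When no clipping occurs, $\bar A=A^\circ+LT/(24n\sqrt d)$ for a matrix $A^\circ$ fixed by the conditioning. Define $\hat T=24n\sqrt d\,(\hat A-A^\circ)/L$. We claim that, conditionally,
$$\mathbb P\big(\text{no clipping and }\|\hat T-T\|_F^2\le\tau^2d^2/80\big)\le2^{-d^2/8}.\tag{S12}$$

We use the following fact. A standard Gaussian vector in dimension $p$ lies in any fixed ball of squared radius $p/10$ with probability at most $2^{-p}$. Indeed, a centered ball has the largest probability, and the chi-squared Chernoff bound for it is $(e^{0.9}/10)^{p/2}\le2^{-p}$.

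**Subquadratic memory.** Under the conditioning, $\hat T$ takes at most $2^{d^2/4}$ values. The symmetric matrices have dimension $p\ge d^2/2$. A union bound proves (S12).

**First-order queries.** Run the algorithm up to time $t-1$ on the unclipped matrices. This run agrees with the true one when no clipping occurs. Whenever it queries a point $x$, reveal $H_jx$ for every curved $j<t$. This determines the value and gradient that it receives.

Given the revealed information, the centered matrices $H_j$, compressed to the orthogonal complement of the queried points, retain their original joint law. To see this, argue by induction on the queries. A new query direction is a function of the earlier answers. By rotation invariance, the rows and columns in that direction are jointly independent of the remaining diagonal blocks.

The complement has dimension at least $d/2$. The compression of $T$ is therefore a known matrix plus $\tau$ times a standard Gaussian vector in dimension $p\ge d^2/8$. The estimate $\hat T$ computed from this run is fixed by the revealed information, which proves (S12).

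For $d\ge C\log n$, it follows that with probability at least $1/2$,
$$\|\hat A-\bar A\|_F^2\ge\frac{L^2}{576n^2d}\cdot\frac{d^2}{80}\cdot\frac{r^2}{4(k+1)}\ge\frac{c\mu^2d}{1+i/\kappa}.$$
Combining this with (S10) and (S11),
$$\mathbb E\|\tilde x-x^*\|^2\ge\frac{cs^2}{\mu^2n^2}\sum_{i=1}^h\frac1{1+i/\kappa}\ge\frac{c\kappa s^2}{\mu^2n^2}\log\Big(1+\frac h\kappa\Big).\tag{S13}$$

### S3.4 Restriction to valid instances

We always have $\|\tilde x-x^*\|\le D_1+\|\zeta\|/(\mu n)$, so $\mathbb E\|\tilde x-x^*\|^4\le CD_1^4$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most
$$CD_1^2e^{-d/4}\le\frac{Cs^2}{\mu^2n^2}\,ne^{-d/4}$$
to the left side of (S13). When $d\ge C\log n$ with $C$ large enough, this is less than half of the right side. Multiplying the remaining contribution by $\mu/2$ proves the theorem. $\square$

## S4 Proofs of the corollaries

**Corollary 1(a).** For the upper bound, apply Theorem 1 with $t_0=\lceil20000\,\kappa\log(n/\kappa)\rceil$. This is at most $n/2$ when $n\ge C\kappa$, and it makes $\mathcal E\le\sigma^2$. For the lower bound, apply Theorem 3 with $h=\lfloor n/16\rfloor$. Its condition on $D$ follows from $L\mu D^2/\sigma^2\ge\kappa/n$.

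**Corollary 1(b).** The second term in Theorem 2 dominates when $\sigma\ge LD/\sqrt n$. For the lower bound, apply Theorem 3 with
$$\kappa=h=\lfloor(nLD/\sigma)^{2/3}\rfloor$$
and strong convexity constant $L/\kappa$. The range of $\sigma$ gives $4\le\kappa\le n/16$, and $\sigma\kappa^{3/2}/(Ln)\le D$. The resulting instances are convex, and the error is at least
$$\frac{c\kappa^2\sigma^2}{Ln^2}\ge\frac{c(L\sigma^2D^4)^{1/3}}{n^{2/3}}.\qquad\square$$

**Corollary 2.** An independent shuffle leaves the law of the sample unchanged. The tuning of Algorithm 1 does not involve $\sigma$ or $D$. We may therefore apply Theorem 1 conditionally on the sample, with
$$\sigma^2=n^{-1}\sum_i\|\nabla f_i(x^*)\|^2,\qquad D=\|x_0-x^*\| .$$
We have $\mathbb E\|\nabla F(\theta)\|^2\le\sigma_0^2/n$ and $\|\theta-x^*\|\le\|\nabla F(\theta)\|/\mu$. By cocoercivity,
$$\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f_i(x^*)\|^2\le L\langle\nabla F(\theta),\theta-x^*\rangle\le\kappa\|\nabla F(\theta)\|^2 .$$
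Since $\kappa\le n$, these bounds give $\mathbb E\sigma^2\le4\sigma_0^2$ and $L\mu\,\mathbb ED^2\le2L\mu D_0^2+2\sigma_0^2$. The result follows from $\|\hat x-x^*\|^2\le2\{F(\hat x)-F(x^*)\}/\mu$. $\square$

## S5 Proofs of the lemmas

### S5.1 Lemma 1

Since $r_1\ge n/2-m\ge15m$, the first round is completed and $b_1=m$. In every completed round $r_k\ge6m$. Hence $b_k\ge m$ and
$$r_{k+1}\ge r_k/2-m\ge r_k/3\ge2m .$$
This gives $b_K\le r_K/2\le\frac32r_{K+1}<9m$. For $k<K$, it also gives $b_{k+1}\ge\min\{2b_k,\lfloor b_k/3\rfloor\}\ge b_k/4$.

Call round $k$ *early* if $b_k=2^{k-1}m$, and *late* otherwise. All early rounds precede all late rounds. After a late round $k<K$, we have $r_{k+1}\le b_k$ and so $b_{k+1}\le b_k/2$. The sizes therefore double in the early rounds and at least halve in the late rounds, while staying between $m$ and $n$. This proves $b_{k+1}\le2b_k$, the bound on $K$, and both bounds on the sums.

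For $k<K$, we have $a_{k+1}-a_k=m+b_{k+1}\le3b_k\le3a_k$. In an early round, $a_k=(2^k+k-2)m\le3b_k$. In a late round, $n-a_k=t_0+m+\lceil r_k/2\rceil\le t_0+3b_k$. Finally, $a_K=n-t_0-2m-r_{K+1}\ge n/2-8m\ge n/4$. $\square$

### S5.2 Lemma 2

Let $y$ and $y'$ be $\mathcal G_s$-measurable, and put $d_t=g_t(y)-g_t(y')$. Let $c_t$, for $s<t\le n'$, be fixed weights with sum zero. By exchangeability, $\sum_tc_td_t$ has mean zero given $\mathcal G_s$. Its second moment is $(\mathbb E\|d_t\|^2-\mathbb E\langle d_t,d_{t'}\rangle)\sum_tc_t^2$, where $t\ne t'$. By (S2),
$$\mathbb E\Big\|\sum_tc_td_t\Big\|^2\le2L\,J(y,y')\sum_tc_t^2.\tag{S14}$$

Set $M_0=0$ and $I_k=U_{k-1}\cup B_k$. Definition 2 gives
$$M_k-M_{k-1}=a_k(\operatorname{av}_{B_k}-\operatorname{av}_{R_k})d^k+\big\{(a_k-a_{k-1})\operatorname{av}_{I_k}+a_{k-1}\operatorname{av}_{R_{k-1}}-a_k\operatorname{av}_{B_k}\big\}d^{k-1},$$
where the second term is absent for $k=1$. In each term the weights sum to zero, and they involve only positions after the relevant iterates were chosen. This proves the martingale property.

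Since $|R_k|\ge b_k-1\ge b_k/2$, the squared weights in the first term sum to at most $3a_k^2/b_k$. In the second term, the weights are the difference of two nonnegative vectors, each with total $a_k$ and entries at most $a_k/b_k$. Their squares thus sum to at most $2a_k^2/b_k$. By (S14) and Lemma 1,
$$\mathbb E\|M_k-M_{k-1}\|^2\le\frac{La_k^2}{b_k}(12J_k+8J_{k-1})\le12\kappa\frac{u_k}{b_k}+512\kappa\frac{u_{k-1}}{b_{k-1}},$$
with the terms indexed by $k-1$ omitted for $k=1$. Summing over the orthogonal increments proves the lemma. $\square$

### S5.3 Lemma 3

We first record a bound for one gradient step. Put $\delta_t=y_t-y_t'$ and $\Gamma_t=g_t(y_{t-1})-g_t(y_{t-1}')$. For any random vector $\epsilon_t$, with $\bar\epsilon_t=\mathbb E[\epsilon_t\mid\mathcal G_{t-1}]$,
$$\mathbb E\|\delta_{t-1}-\eta(\Gamma_t+\epsilon_t)\|^2\le\mathbb E\|\delta_{t-1}\|^2-\eta q_t+\frac{2\eta}\mu\mathbb E\|\bar\epsilon_t\|^2+2\eta^2\mathbb E\|\epsilon_t\|^2.\tag{S15}$$
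To prove this, expand the square and use
$$-2\langle\delta_{t-1},\bar\epsilon_t\rangle\le\tfrac\mu2\|\delta_{t-1}\|^2+\tfrac2\mu\|\bar\epsilon_t\|^2,\qquad\|\Gamma_t+\epsilon_t\|^2\le2\|\Gamma_t\|^2+2\|\epsilon_t\|^2 .$$
By (S2), the coefficient of $q_t$ is then $-\eta(2-\frac12-2\eta L)\le-\eta$.

Let $t\in U_k$, with $t\ne i$ in comparison $i$. Nonexpansiveness of $\Pi$ gives $\|\delta_t\|\le\|\delta_{t-1}-\eta(\Gamma_t+\epsilon_t)\|$, where
$$\epsilon_t=-(d_t^k-\operatorname{av}_{R_k}d^k)+(M_k+Z_k)/a_k .$$
The first part has mean zero given $\mathcal G_{t_k}$, and the second part is $\mathcal G_{t_k}$-measurable. Conditioning on $\mathcal G_{t-1}$ replaces $d_t^k$ by its average over $\{t,\dots,n'\}$, which is a subset of $R_k$ with at least $2m$ elements. Writing $e_k=\mathbb E\|M_k+Z_k\|^2/a_k^2$, we obtain from (S2) and (S14) that
$$\mathbb E\|\epsilon_t\|^2\le LJ_k+e_k,\qquad\mathbb E\|\bar\epsilon_t\|^2\le LJ_k/m+e_k .$$
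If $t=i\in U_k$, then $\delta_{t-1}=0$, $q_t=0$ and $\mathbb E\|\delta_t\|^2=\chi_k$.

Sum these inequalities over $U_k$, divide by $\eta m$, and use $\mathbb E\|x_k-x_k'\|^2\le J_k/\mu$. The result is
$$J_{k+1}\le\Big(\frac1{\eta\mu m}+\frac{2\kappa}m+2\eta L\Big)J_k+\Big(\frac2\mu+2\eta\Big)e_k+\frac{\chi_k}{\eta m}.$$
The coefficient of $J_k$ is less than $1/128$. Multiply by $\mu a_{k+1}^2$ and use $a_{k+1}\le4a_k$ to get
$$u_{k+1}\le\tfrac18u_k+80\,\mathbb E\|M_k\|^2+\psi_k.\tag{S16}$$
Now divide by $b_{k+1}\ge b_k/4$ and sum over $k$. By Lemmas 1 and 2,
$$\Sigma\le\frac{u_1}m+\frac\Sigma2+\frac{80\cdot524\cdot5\,\kappa}m\,\Sigma+\sum_{k=1}^K\frac{\psi_k}{b_{k+1}} .$$
The third term on the right is at most $\Sigma/4$. All quantities are finite, since the probability space is finite. Rearranging proves the first claim.

For the second claim, let $p=\Pi(z-\eta v)$ for arbitrary vectors $z$ and $v$. The projection inequality $\langle z-\eta v-p,x^*-p\rangle\le0$ implies
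$$\|p-x^*\|^2\le\|z-x^*\|^2+2\eta R\|v\| .$$
Apply this with $v=Z_k/a_k$ at every step of $U_k$, and repeat the preceding argument with $Z_k$ removed from $\epsilon_t$. The bound on $J_{k+1}$ gains the term $2R\,\mathbb E\|Z_k\|/a_k$. Since $a_{k+1}^2/a_k\le4n$, inequality (S16) holds with $\psi_k=8\mu nR\,\mathbb E\|Z_k\|$, and the conclusion follows as before. $\square$

### S5.4 Lemma 4

Let $\rho=1-\eta\mu/2$. Then $\rho\lambda_t\le\lambda_{t-1}$, and $\sum_{t=1}^w\lambda_t\le2/(\eta\mu)+m\le2m$.

In comparison $*$, apply (S15) with $\epsilon_t=\xi_t$. We have $\mathbb E\|\xi_t\|^2\le\sigma^2$, and (S1) gives $\mathbb E\|\bar\epsilon_t\|^2\le\sigma^2/(n-t+1)\le\sigma^2/m$. Using $q_t\ge\mu\,\mathbb E\|\delta_{t-1}\|^2$, we obtain
$$\mathbb E\|\delta_t\|^2\le\rho\,\mathbb E\|\delta_{t-1}\|^2-\tfrac\eta2q_t+3\eta^2\sigma^2 .$$
Multiplying by $\lambda_t$ and summing gives
$$\frac\eta2\sum_{t=1}^w\lambda_tq_t\le\rho^{t_0}D^2+6m\eta^2\sigma^2 .$$
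Since $u_1/m=\mu\sum_{t_0<t\le w}q_t$ and $\rho^{t_0}\le e^{-t_0/(2000\kappa)}$, the bound for comparison $*$ follows.

In comparison $i$ with $i>w$, the two warm starts coincide, so $u_1=0$. If $i\le w$, then $q_t=0$ for $t\le i$, and (S15) applies with $\epsilon_t=0$ for $i<t\le w$. The same weighted summation gives
$$\frac\eta2\sum_{t=1}^w\lambda_tq_t\le\lambda_i\,\mathbb E\|\delta_i\|^2 .$$
Hence $u_1=\mu m\sum_{t_0<t\le w}q_t\le2\mu m\lambda_i\,\mathbb E\|\delta_i\|^2/\eta$. $\square$
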